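# Sharp sparsity rates for variable selection and dimension reduction on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity and manifold structure are usually imposed on high-dimensional data as two separate assumptions. We show that the second implies a form of the first, and we determine its exact strength. Let the data lie on a submanifold of $\mathbb R^p$ of dimension $d\ge3$, reach at least $1$ and volume at most $N$. In the worst case, the number of original variables needed to preserve all pairwise distances is of exact order $N(p/N)^{1-2/d}$ if the selected variables are only reweighted, $N(p/N)^{1/2-1/d}$ if they are combined into linear features with sparse loadings, and $N\log\log(p/N)$ if they may be used nonlinearly. No incoherence is assumed. We also give a polynomial-time algorithm that selects $O(N\log N+N\log\log n)$ variables from $n$ unlabeled samples, however large $p$ is. Every Lipschitz regression function can be learned from these variables at the $d$-dimensional minimax rate. For fixed $N$, no method attains this rate with a smaller order of variables.

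**Keywords:** variable selection, sparse loadings, gradient learning, manifold, spectral sparsification.

## 1. Introduction

Many experiments record thousands of variables from a system with few degrees of freedom. Such data can be reduced by discarding variables or by constructing a few new features. Only the first approach lowers the number of quantities that must be measured on a future sample.

Variable selection is normally justified by assuming that the response depends on few variables. The LASSO [24] exploits this assumption in linear models, and COSSO [17] does so in smoothing spline models. The number of relevant variables is an input to the theory.

Dimension reduction is normally justified by assuming that the data lie on a manifold. In that case a random linear map to a space whose dimension does not depend on $p$ nearly preserves all distances [3, 9]. Sparse and fast versions of the map are known [6, 15], but their features still involve every variable.

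Several methods combine the two reductions. Sparse principal component analysis [26] seeks linear features with sparse loadings. Ye and Xie [25] add a sparsity penalty to gradient learning and obtain both a set of variables and effective dimension reduction (EDR) directions supported on it. Following [19], they address the large $p$, small $n$ case through a manifold model. Their analysis does not say how many variables are selected, or whether a manifold admits a small adequate set of variables at all. Later methods leave this question open too. Koelle et al. [16] use a group lasso on gradients to recover a small parametrizing set that is assumed to exist. Otto and Rowley [21] select variables greedily from secants, with guarantees relative to the best subset.

The closest quantitative results concern weighted sampling of coordinates. For a linear subspace of dimension $k$, a reweighting of $O(k)$ coordinates preserves distances [4]. For nonlinear sets, the bounds of Eigel, Schneider and Trunschke [10] and of Adcock, Cardenas and Dexter [1] grow at least linearly with a variation constant. Under optimal sampling this constant is $\sum_j\sup_u u_j^2$, where $u$ ranges over the unit secants. It can be of order $N(p/N)^{1-2/d}$ on a manifold (Example 1 below). The optimal sampling theorem of Dolbeault, Krieg and Ullrich [8] requires square summable widths, whereas the unit secants of a $d$-manifold are only guaranteed widths of order $k^{-1/d}$.

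In this article we determine how many variables a manifold requires, with bounds that match in both the ambient dimension and the volume. The answer depends on how the selected variables are used. Passing from reweighting to sparse loadings takes the square root of the factor in $p/N$, and passing to nonlinear distances reduces that factor to an iterated logarithm. For prediction, the dependence on $p$ disappears.

The three upper bounds come from one construction. It produces several small reweightings, and the three rates belong to their root mean square, their mean and their median. We use the sparsification theorem of de Carli Silva, Harvey and Sato [7], pointwise Sobolev inequalities in the manner of Hedberg [14] and Hajłasz [13], the median-of-means principle [18], and potential functions of the kind used in [2, 22].

The paper is arranged as follows. Section 2 states the results and their consequences for sparse gradients. Section 3 proves the upper bounds. Section 4 describes and analyzes the algorithm. Section 5 gives the examples that prove the lower bounds, and Section 6 discusses what remains open.

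## 2. Variable selection on manifolds

### 2.1. Basic definitions

Fix $d\ge3$. Let $\mathcal M(d,p,N)$ be the class of compact $C^\infty$ submanifolds $X\subset\mathbb R^p$, without boundary, that have dimension $d$, reach at least $1$ and volume at most $N$. The reach is the largest $\tau$ such that every point at distance less than $\tau$ from $X$ has a unique nearest point in $X$. After rescaling, a manifold of reach $\tau$ and volume $V$ belongs to the class with $N=V/\tau^d$. Put
$$P=p/N .$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Pi_x$ for the orthogonal projection onto $T_xX$, and $u_S$ for the coordinates of $u$ in $S\subset\{1,\dots,p\}$. For $w\in[0,\infty)^p$ let $\|u\|_w^2=\sum_jw_ju_j^2$. Positive constants $c,C$ depend only on $d$, constants $C_\varepsilon$ depend only on $d$ and $\varepsilon$, and all may change from line to line.

### 2.2. Three frameworks for using the selected variables

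A function $D:\mathbb R^p\to[0,\infty)$ *uses the variables $S$* if $D(u)$ depends only on $u_S$. It is an *$\varepsilon$-isometry on $X$* if
$$(1-\varepsilon)|x-x'|\le D(x-x')\le(1+\varepsilon)|x-x'|\qquad\text{for all }x,x'\in X. \tag{1}$$
We consider three kinds of $D$.

1. **Reweighting:** $D(u)=\|u\|_w$. With weights in $\{0,1\}$, this is the distance on selected variables proposed in the discussion of [25].
2. **Sparse loadings:** $D(u)=|Au|$, where the columns of $A$ outside $S$ vanish. The features constructed in [25, 26] have this form.
3. **Nonlinear distances:** $D$ is arbitrary. It will be enough to take
$$D(u)=\operatorname{median}\big(\|u\|_{w^1},\dots,\|u\|_{w^t}\big). \tag{2}$$

### 2.3. Sparsity analysis

If $P<16$, one may keep every variable. Otherwise the following bounds apply.

**Theorem 1.** *Let $X\in\mathcal M(d,p,N)$, $P\ge16$ and $0<\varepsilon<1$.*

*(a) Some $\|\cdot\|_w$ is an $\varepsilon$-isometry on $X$ and uses at most $C_\varepsilon NP^{1-2/d}$ variables.*

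*(b) Some $p\times p$ matrix $A$, with rank at most $C_\varepsilon N$ and at most $C_\varepsilon NP^{1/2-1/d}$ nonzero columns, satisfies*
$$|A(x-x')-(x-x')|\le\varepsilon|x-x'|\qquad\text{for all }x,x'\in X.$$
*In particular, $|A\,\cdot|$ is an $\varepsilon$-isometry on $X$.*

*(c) Some $D$ of the form (2) is an $\varepsilon$-isometry on $X$ and uses at most $C_\varepsilon N\log\log P$ variables.*

All three orders are optimal, even for much weaker goals.

**Theorem 2.** *There is $N_0=N_0(d)$ such that the following statements hold for $N\ge N_0$ and $P\ge16$.*

*(i) There is a connected $X\in\mathcal M(d,p,N)$ with this property. Suppose a seminorm $\|\cdot\|$ uses the variables $S$ and satisfies $|x-x'|\le\|x-x'\|\le\Delta|x-x'|$ on $X$. Then*
$$|S|\ge c\,\Delta^{-1}NP^{1/2-1/d}.$$
*If the seminorm has the form $\|\cdot\|_w$, then*
$$|S|\ge c\,\Delta^{-2}NP^{1-2/d}.$$

*(ii) For each $Q\in[16,P]$ there are a connected $X\in\mathcal M(d,p,N)$ and a linear $1$-Lipschitz function $f$, with $|f|\le1$ on $X$, that have this property. If $|S|\le cN\log\log Q$, then $x\mapsto x_S$ is not injective on $X$. Moreover, for every function $g$ and every vector field $\vec f:X\to\mathbb R^p$ whose components outside $S$ vanish,*
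$$\int_X\big(f(x)-g(x_S)\big)^2d\mu\ge\frac{c}{N^3Q},\qquad \int_X\big|\Pi_x\vec f(x)-\nabla_Xf(x)\big|^2d\mu\ge\frac{c}{N^3Q}, \tag{3}$$
*where $\mu$ is the uniform probability measure on $X$.*

Theorem 1 uses knowledge of $X$. The next result uses only samples, and its bounds do not involve $p$.

**Theorem 3.** *Let $X\in\mathcal M(d,p,N)$ with $N\ge2$, and let $\rho_X$ be a distribution on $X$ whose density with respect to volume is at least $1/N$. Let $\varepsilon,\eta\in(0,1)$ and $n\ge C_\varepsilon N\log(N/\eta)$. From $n$ independent unlabeled samples, Algorithm 1 computes in polynomial time a distance $D$ of the form (2) that uses at most*
$$C_\varepsilon N\{\log(N/\eta)+\log\log n\}$$
*variables. With confidence $1-\eta$, both of the following hold.*

*(i) $D$ is an $\varepsilon$-isometry on a set $X'\subset X$ with $\rho_X(X')\ge1-n^{-2}$.*

*(ii) Suppose $\varepsilon=1/2$. Let $(x_i,y_i)_{i\le n}$ be a new sample from any distribution with marginal $\rho_X$, with $|y|\le1$, and with a $1$-Lipschitz regression function $f_\rho$. Let $\hat f(x)$ be the average of those $y_i$ for which $D(x-x_i)\le(N/n)^{1/(d+2)}$, or zero if there are none. Then*
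$$\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}\le C(N/n)^{2/(d+2)},$$
*where the expectation is over the new sample.*

The rate $n^{-2/(d+2)}$ is minimax for Lipschitz regression in dimension $d$ [23]. Conversely, let $p\ge Nn$ and apply Theorem 2(ii) with $Q=\exp\sqrt{\log n}$. Any method that keeps at most $cN\log\log n$ variables then has worst-case error at least $cN^{-3}e^{-\sqrt{\log n}}$, however it chooses them. This is slower than every power of $n$. For fixed $N\ge N_0$, the number of variables needed for minimax prediction is therefore of exact order $\log\log n$.

### 2.4. Sparse gradients and effective dimension reduction

The second integral in (3) is the square of the loss used in the manifold analysis of [25]. Thus the lower bound applies to sparse gradient learning. In the other direction, Theorem 1 shows that sparse gradients always exist.

**Corollary 1.** *Let $A$ be as in Theorem 1(b). For every $f\in C^1(X)$, the field $\vec f=A^T\nabla_Xf$ has at most $C_\varepsilon NP^{1/2-1/d}$ nonzero components and satisfies*
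$$|\Pi_x\vec f(x)-\nabla_Xf(x)|\le\varepsilon|\nabla_Xf(x)|\qquad\text{for all }x\in X.$$
*Let $S$ be the set of variables in Theorem 1(c). Then every smooth $f$ on $X$ equals $g(x_S)$ for a smooth function $g$ on $\mathbb R^S$.*

*Proof.* Tangent vectors are limits of rescaled secants, so $|A\xi-\xi|\le\varepsilon|\xi|$ for $\xi\in T_xX$. The first claim follows from $\langle\vec f-\nabla_Xf,\xi\rangle=\langle\nabla_Xf,A\xi-\xi\rangle$. For the second, (1) and (2) bound $|x_S-x'_S|$ below by a positive multiple of $|x-x'|$. Hence $x\mapsto x_S$ is an embedding, and smooth functions extend from its compact image. ∎

If the components of $\nabla_Xf$ lie in a reproducing kernel Hilbert space, as assumed in [25], then so do those of $A^T\nabla_Xf$. Likewise, if $U$ is any matrix of orthonormal EDR directions, the features $U^TAx$ have sparse loadings and differ from $U^Tx$ by an $\varepsilon$-Lipschitz map on $X$.

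## 3. Analysis of the upper bounds

We split each secant into a part in a fixed subspace and a residual. Spectral sparsification controls the first part. The residual is dominated by a Riesz potential, which we control one scale at a time.

Throughout, $s\le1/100$ is a small radius. It is fixed in Section 3.5 as a function of $d$ and $\varepsilon$. The constants $C$ do not depend on $s$.

### 3.1. Local geometry

A compact submanifold has reach at least $\tau$ if and only if
$$|(I-\Pi_x)(y-x)|\le|y-x|^2/(2\tau)\qquad\text{for all }x,y\in X \tag{4}$$
[11, Theorem 4.18]. If the reach is at least $1$, then the second fundamental form has norm at most $1$ [20, Proposition 6.1], and $\|\Pi_x-\Pi_y\|\le|x-y|$ [5].

**Lemma 1.** *For $a\in X$, identify $T_aX$ with $\mathbb R^d$. There is a smooth map $\varphi_a:\{|q|<1/8\}\to X$ with $\Pi_a(\varphi_a(q)-a)=q$. Its image contains $X\cap B(a,1/8)$, and*
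$$|q-q'|\le|\varphi_a(q)-\varphi_a(q')|\le2|q-q'|,\qquad\|D^2\varphi_a\|\le5 .$$
*For $\sigma\le1/4$, the set $X\cap B(a,\sigma)$ has volume at least $c\sigma^d$. Every $\sigma$-separated subset of $X$ has at most $CN\sigma^{-d}$ points.*

*Proof.* If $y,y'\in X$ are within $1/4$ of $a$, then
$$|(I-\Pi_a)(y'-y)|\le\big(\tfrac12|y-y'|+\tfrac14\big)|y-y'|\le\tfrac12|y-y'|.$$
So $y\mapsto\Pi_a(y-a)$ is an injective local diffeomorphism on $X\cap B(a,1/4)$, with a $2$-Lipschitz inverse. Points at distance $1/4$ from $a$ are mapped outside $\{|q|<1/8\}$. The image is therefore open and relatively closed in that ball, and so contains it.

For a unit vector $\xi$, the vector $v=D^2\varphi_a(q)(\xi,\xi)$ is orthogonal to $T_aX$. Its tangential part at $\varphi_a(q)$ therefore has norm at most $|v|/4$. Its normal part is a value of the second fundamental form and has norm at most $4$. Hence $|v|\le5$. The volume bound holds because $\varphi_a$ does not contract distances, and the packing bound follows from it. ∎

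Fix a maximal $s/4$-separated set $\mathcal A\subset X$, so that $|\mathcal A|\le CNs^{-d}$. Put $B=\{q\in\mathbb R^d:|q|<s\}$.

### 3.2. Comparative analysis

Let $E\subset\mathbb R^p$ be a linear subspace with
$$\operatorname{dist}(x,E)\le s^2\qquad\text{for all }x\in X, \tag{5}$$
and let $\Pi$ be the orthogonal projection onto $E$. For $a\in\mathcal A$ put $\psi=(I-\Pi)\varphi_a$. Define vectors $h_a(z)$ and $G_a(q)$ in $[0,\infty)^p$, for $z,q\in B$, by
$$h_{a,j}=|\nabla^2\psi_j|+s^{-1}|\nabla\psi_j|+s^{-2}|\psi_j|,\qquad G_a(q)=\int_Bh_a(z)\,|z-q|^{1-d}\,dz .$$
We have $|\psi|\le s^2$ and $\|D^2\psi\|\le5$ on $\{|q|<1/8\}$. Taylor's formula with step $s$ then gives $\|D\psi\|\le5s$ on $B$. Consequently
$$|h_a(z)|\le C,\qquad|G_a(q)|\le Cs. \tag{6}$$

**Lemma 2.** *For all $x,x'\in X$ there are $a,a'\in\mathcal A$ and $q,q'\in B$, with $x=\varphi_a(q)$ and $x'=\varphi_{a'}(q')$, such that $v=(I-\Pi)(x-x')$ satisfies*
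$$|v_j|\le C|x-x'|\,\big(G_{a,j}(q)+G_{a',j}(q')\big)\qquad(1\le j\le p). \tag{7}$$

*Proof.* We use the following inequality [12, Lemma 7.16]. If $\Omega$ is bounded and convex, and a $C^1$ function $u$ has mean $u_\Omega$ on $\Omega$, then
$$|u(q)-u_\Omega|\le\frac{(\operatorname{diam}\Omega)^d}{d\,|\Omega|}\int_\Omega|\nabla u(z)|\,|z-q|^{1-d}dz\qquad(q\in\Omega). \tag{8}$$
Apply it on $B$ to $\psi_j$ and to each partial derivative of $\psi_j$. Since $s^{1-d}\le C|z-q|^{1-d}$ on $B$, the means are bounded by the same integrals. This gives
$$|\psi_j(q)|\le CsG_{a,j}(q),\qquad|\nabla\psi_j(q)|\le CG_{a,j}(q). \tag{9}$$
If $|x-x'|>s/2$, choose $a$ and $a'$ within $s/4$ of $x$ and $x'$. The first inequality in (9) proves (7).

If $|x-x'|\le s/2$, both points lie in one patch $\varphi_a(B)$, and $\sigma=|q-q'|\le|x-x'|$. The convex set $\Omega=B\cap B(q,2\sigma)$ contains $q$ and $q'$ and has volume at least $c\sigma^d$. By (8) and (9),
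$$|\psi_j(q)-\psi_j(q')|\le C\int_\Omega G_{a,j}(z)\big(|z-q|^{1-d}+|z-q'|^{1-d}\big)dz .$$
For every $y\ne q$,
$$\int_{|z-q|<3\sigma}|z-q|^{1-d}|z-y|^{1-d}dz\le C\sigma|y-q|^{1-d}.$$
Indeed, where $|z-y|\ge|y-q|/2$ we bound the second factor. On the remaining region we bound the first factor, and this region is empty unless $|y-q|<6\sigma$. Using this estimate at $q$ and at $q'$, Fubini's theorem gives (7). ∎

### 3.3. Error decomposition

Let $G_a(q;\delta,\delta')$ be the part of the integral $G_a(q)$ over $\delta<|z-q|\le\delta'$. Put
$$\delta_0=2s,\qquad\delta_{k+1}=\delta_k^2 .$$
Choose a $\delta_{k+1}/2$-net $\mathcal N_k$ of $B$ with $|\mathcal N_k|\le\delta_k^{-2d}$. Let $b_k(q)$ be a point of $\mathcal N_k$ nearest to $q$. For $b\in\mathcal N_k$ define
$$g_{a,k,b}=2^{d-1}G_a(b;\delta_{k+1}/2,\,2\delta_k).$$

**Lemma 3.** *For every $J\ge0$ and $q\in B$, coordinatewise,*
$$G_a(q)\le\sum_{k<J}g_{a,k,b_k(q)}+G_a(q;0,\delta_J). \tag{10}$$
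*Moreover, $|g_{a,k,b}|\le C\delta_k$ and $|G_a(q;0,\delta)|\le C\delta$.*

*Proof.* Let $\delta_{k+1}<|z-q|\le\delta_k$ and $b=b_k(q)$. Then $\delta_{k+1}/2<|z-b|\le2\delta_k$ and $|z-b|\le2|z-q|$. Summing over these shells gives (10). The norm bounds follow from (6) and Minkowski's inequality. ∎

### 3.4. Sparsification error estimation

We use [7, Theorem 3]. Given positive semidefinite $m\times m$ matrices $M_1,\dots,M_p$ and $\epsilon\in(0,1)$, it computes in polynomial time a vector $w\ge0$ with $O(m/\epsilon^2)$ nonzero entries such that
$$\sum_jM_j\preceq\sum_jw_jM_j\preceq(1+\epsilon)\sum_jM_j .$$
The following consequence is analogous to [7, Corollary 4].

**Lemma 4.** *Given $E$ and cost vectors $\kappa^1,\dots,\kappa^m\in[0,\infty)^p$, one can compute $w\ge0$, with $O((\dim E+m)/\varepsilon^2)$ nonzero entries, such that*
$$|e|^2\le\|e\|_w^2\le(1+\varepsilon/4)|e|^2\qquad(e\in E), \tag{11}$$
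*and $\langle w,\kappa^l\rangle\le2\langle\mathbf 1,\kappa^l\rangle$ for every $l$.*

*Proof.* Let $U$ be a matrix whose columns form an orthonormal basis of $E$, and let $U_j^T$ be its $j$th row. Apply the theorem to $M_j=\operatorname{diag}(U_jU_j^T,\kappa^1_j,\dots,\kappa^m_j)$. ∎

For the rest of this section, let $E$ be the span of the points $a\in\mathcal A$ and their tangent spaces. Then $\dim E\le CNs^{-d}$, and (5) follows from (4). Put $T=P^{1-2/d}$.

A single weight vector with $C_\varepsilon N$ nonzero entries may inflate the residual badly at some points. The next proposition chooses several weight vectors so that no point is affected too often.

**Proposition 1.** *For each $r\in\{0,1,2\}$ there are weight vectors $w^1,\dots,w^t$ with the following properties. Each satisfies (11), has at most $C_\varepsilon N$ nonzero entries, and has all entries at most $4P$.*

*If $r=0$, then $t\le C_\varepsilon\log\log P$. For every $a\in\mathcal A$ and $q\in B$, the bound $\|G_a(q)\|_{w^i}\le Cs^{1/2}$ holds for all but $Cs^{1/2}t$ indices $i$.*

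*If $r\in\{1,2\}$, then $t\le C_\varepsilon T^{r/2}$. For every $a\in\mathcal A$ and $q\in B$,*
$$\frac1t\sum_{i=1}^t\|G_a(q)\|_{w^i}^r\le Cs^{1/2}.$$

*Proof.* We call Lemma 4 in $t$ successive rounds, with $C_\varepsilon N$ costs in each round.

*Step 1: bounds valid in every round.* Partition the coordinates into $\lceil N\rceil$ blocks of size at most $2P$, and include the indicator of each block as a cost. For each $a$, also include the cost $\big(\int_Bh_{a,j}^2\big)_{j\le p}$. Every resulting $w$ satisfies
$$\max_jw_j\le4P,\qquad\int_B\|h_a(z)\|_w^2\,dz\le C .$$
Lemma 3 and the first bound give the first estimate below. Minkowski's inequality, the Cauchy–Schwarz inequality and the second bound give the other:
$$\|G_a(q;0,\delta)\|_w\le C\sqrt P\,\delta,\qquad\|G_a(q;\delta,\infty)\|_w^2\le C\int_{|z|>\delta}|z|^{2-2d}dz\le C\delta^{2-d}. \tag{12}$$
Taking $\delta=P^{-1/d}$ shows that $\|G_a(q)\|_w^2\le CT$. Hence
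$$\|g_{a,k,b}\|_w\le\beta_k:=C\min(T,\delta_{k+1}^{2-d})^{1/2}.$$

Let $J$ be the least index with $\delta_J\le1/P$. Then $J\le C\log\log P$, and (12) gives
$$\|G_a(q;0,\delta_J)\|_w\le C\delta_J^{1/2}\le Cs^{1/2}. \tag{13}$$
For $k<J$ put $\omega_k=\min(k+1,J-k)^r$, and set
$$\Lambda=\sum_{k<J}\omega_k\beta_k^r .$$
If $r=0$, then $\Lambda=J$. Suppose $r\ge1$. Since $\delta_{J-1}>1/P$, we have $\delta_{k+1}^{2-d}\le T^{d\,2^{2-(J-k)}}$. This is at most $T^{1/2}$ when $J-k\ge\log_2(8d)$. Thus $\Lambda\le CT^{r/2}+CJ^3T^{r/4}\le CT^{r/2}$. In each case take
$$t=\lceil s^{-1/2}(1+\Lambda)\rceil .$$

*Step 2: a potential for each patch.* Fix $a$ and omit it from the indices. In round $i$ put
$$Y^i_{k,b}=\|g_{k,b}\|_{w^i},\qquad Z^i_{k,b}=(Y^i_{k,b}/\beta_k)^r\,\mathbf 1\{Y^i_{k,b}>\delta_k^{1/2}\}.$$
Then $0\le Z^i_{k,b}\le1$ and $\beta_k^rZ^i_{k,b}\le(Y^i_{k,b})^2/\delta_k$. Let $\lambda_k=\delta_k^{-1/2}$ and $R^i_{k,b}=\sum_{l\le i}Z^l_{k,b}$, and define
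$$\Psi^i=\sum_{k<J}\frac{\omega_k\beta_k^r}{\log\lambda_k}\,\log\sum_{b\in\mathcal N_k}\lambda_k^{R^i_{k,b}} .$$
Since $|\mathcal N_k|\le\lambda_k^{4d}$, we have $\Psi^0\le4d\Lambda$.

Before round $i$, let $\pi_{k,\cdot}$ be the probability vector on $\mathcal N_k$ proportional to $\lambda_k^{R^{i-1}_{k,b}}$. Include one further cost for the patch:
$$\kappa_j=\sum_{k<J}\omega_k\delta_k^{-3/2}\sum_b\pi_{k,b}\,(g_{k,b})_j^2 .$$
By Lemma 3,
$$\langle\mathbf 1,\kappa\rangle\le C\sum_k(k+1)^2\delta_k^{1/2}\le Cs^{1/2}.$$
We have $\lambda^Z\le1+\lambda Z$ for $\lambda\ge1$ and $Z\in[0,1]$, and also $\log\lambda_k\ge1$. Therefore
$$\Psi^i-\Psi^{i-1}\le\sum_{k<J}\omega_k\beta_k^r\lambda_k\sum_b\pi_{k,b}Z^i_{k,b}\le\langle w^i,\kappa\rangle\le Cs^{1/2}.$$
It follows that $\Psi^t\le4d\Lambda+Cs^{1/2}t\le Cs^{1/2}t$, simultaneously for all patches.

*Step 3: conclusion.* Fix $q\in B$ and write $Y^i_k=Y^i_{k,b_k(q)}$. Keeping only the term $b=b_k(q)$ in each inner sum of $\Psi^t$ gives
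$$\sum_{i=1}^t\sum_{k<J}\omega_k(Y^i_k)^r\,\mathbf 1\{Y^i_k>\delta_k^{1/2}\}\le Cs^{1/2}t. \tag{14}$$
By (10), (13) and $\sum_k\delta_k^{1/2}\le Cs^{1/2}$,
$$\|G_a(q)\|_{w^i}\le Cs^{1/2}+\sum_{k<J}Y^i_k\,\mathbf 1\{Y^i_k>\delta_k^{1/2}\}.$$
For $r=0$, inequality (14) says that the last sum vanishes in all but $Cs^{1/2}t$ rounds. For $r=1$, it bounds the average of that sum. For $r=2$, it bounds the mean square, by the Cauchy–Schwarz inequality and $\sum_k\omega_k^{-1}\le4$. ∎

### 3.5. Sparsity rates

**Proof of Theorem 1.** Write $u=x-x'=e+v$ with $e=\Pi u$. By (6) and (7), $|v|\le Cs|u|$. Hence every $w$ that satisfies (11) also satisfies
$$\big|\|u\|_w-|u|\big|\le(\varepsilon/4+Cs)|u|+\|v\|_w. \tag{15}$$
Put $\bar w=t^{-1}\sum_iw^i$. This vector satisfies (11) and has at most $C_\varepsilon Nt$ nonzero entries.

(a) Take $r=2$ in Proposition 1. Since $\|v\|_{\bar w}^2=t^{-1}\sum_i\|v\|_{w^i}^2$, Lemma 2 gives $\|v\|_{\bar w}\le Cs^{1/4}|u|$. Apply (15).

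(b) Take $r=1$ and $A=\Pi\operatorname{diag}(\bar w)$. By (11), $|Ae-e|\le\varepsilon|e|/4$. For each $i$,
$$|\Pi\operatorname{diag}(w^i)v|=\sup_{e'\in E,\ |e'|=1}\langle e',\operatorname{diag}(w^i)v\rangle\le2\|v\|_{w^i}.$$
Averaging over $i$ and applying Lemma 2 gives $|Av|\le Cs^{1/2}|u|$. Thus $|Au-u|\le(\varepsilon/4+Cs^{1/2})|u|$.

(c) Take $r=0$. By Lemma 2, $\|v\|_{w^i}\le Cs^{1/2}|u|$ in all but $Cs^{1/2}t$ rounds. For small $s$ these exceptions number at most $t/5$. Applying (15) in the other rounds controls the median.

In all three cases, $s=c\varepsilon^4$ completes the proof. ∎

**Remark 1.** The number of linear features in (b) can be reduced to $C_\varepsilon\log p$ without adding variables. Let $\delta=c\varepsilon p^{-2}$. By Lemma 1 and (4), every unit secant is within $C\delta$ of one of $(p/\varepsilon)^C$ unit vectors. For these vectors, take the normalized secants of a $\delta^2$-net of $X$, together with $\delta$-nets of the unit tangent spheres at its points. The Johnson–Lindenstrauss lemma gives a Gaussian matrix $\Gamma$, with $C_\varepsilon\log p$ rows and $\|\Gamma\|\le C\sqrt p$, that preserves the lengths of their images under $A$ to within $1\pm\varepsilon$. Since $\|A\|\le4P\le Cp$, the distance $|\Gamma A\,\cdot|$ is a $4\varepsilon$-isometry on $X$.

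## 4. Algorithm for selecting variables from samples

The costs in Proposition 1 depend on the fine geometry of $X$. For the median, they can be replaced by randomization.

### 4.1. From fixed costs to random weights

**Lemma 5.** *Given $E$, one can compute in polynomial time a list of weight vectors with these properties. Each satisfies (11) and has $O((1+\dim E)/\varepsilon^2)$ nonzero entries. A uniformly chosen member $w$ of the list has $\mathbb Ew_j\le8$ for every $j$.*

*Proof.* Let $L=\lceil p\log p\rceil$ and $\kappa^0=\mathbf 1$. For $l=1,\dots,L$, obtain $w^l$ from Lemma 4 with the costs $\mathbf 1$ and $\kappa^{l-1}$, and set
$$\kappa^l_j=\kappa^{l-1}_j\big(1+w^l_j/(2p)\big).$$
Then $w_j^l\le2p$, and $\langle\mathbf 1,\kappa^l\rangle\le(1+1/p)\langle\mathbf 1,\kappa^{l-1}\rangle$. Hence $\kappa_j^L\le pe^{L/p}$. Since $\log(1+z)\ge z/2$ on $[0,1]$, we obtain
$$\sum_lw^l_j\le4p(\log p+L/p)\le8L.\qquad∎$$

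### 4.2. Randomized selection algorithm

> **Algorithm 1.** *Input:* $n$ unlabeled points and the parameters $d,N,\varepsilon,\eta$.
>
> 1. Put $s=c\varepsilon^4$. Choose a maximal $s^2/2$-separated subset of the points, and let $E$ be its linear span.
> 2. Compute the list of Lemma 5 for $E$.
> 3. Draw $w^1,\dots,w^t$ independently and uniformly from the list, where $t=\lceil C_\varepsilon\{\log(N/\eta)+\log\log n\}\rceil$.
>
> *Output:* the union $S$ of the supports of the $w^i$, and the distance (2).

**Proof of Theorem 3.** Lemma 1 gives $\dim E\le C_\varepsilon N$, which proves the bound on $|S|$. It also shows that $X$ is covered by $C_\varepsilon N$ balls of radius $s^2/4$, each of probability at least $1/(C_\varepsilon N)$. With probability at least $1-\eta/3$, each of these balls contains a sample point. In that case (5) holds. Condition on such a sample, and use the notation of Sections 3.2 and 3.3.

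(i) Let $J$ be the least index with $\delta_J\le c\eta/(n^2|\mathcal A|)$. Then $J\le C_\varepsilon\{\log\log n+\log(N/\eta)\}$.

Let $R_{a,k,b}$ count the rounds in which $\|g_{a,k,b}\|_{w^i}>\delta_k^{1/2}$. By Lemmas 3 and 5 and Markov's inequality, each round has this property with probability at most $C\delta_k$. With $\lambda_k=\delta_k^{-1/2}$, independence gives
$$\mathbb E\lambda_k^{R_{a,k,b}}\le\exp(C\delta_k^{1/2}t).$$
Thus, with probability at least $1-\eta/3$, for every $k<J$,
$$\sum_{a,b}\lambda_k^{R_{a,k,b}}\le\frac{3\cdot2^{k+1}}{\eta}\,|\mathcal A|\,\lambda_k^{4d}\exp(C\delta_k^{1/2}t).$$
Take logarithms and use $\log\lambda_k\ge2^k$. For all $a$ and $q$ we obtain
$$\sum_{k<J}R_{a,k,b_k(q)}\le4dJ+2\log(6|\mathcal A|/\eta)+2+Cs^{1/2}t\le t/20,$$
provided that the constant in $s$ is small and the constant in $t$ is large.

Call $x$ *exceptional* if, for some representation $x=\varphi_a(q)$ with $a\in\mathcal A$ and $q\in B$, more than $t/20$ rounds have $\|G_a(q;0,\delta_J)\|_{w^i}>\delta_J^{1/2}$. By Lemmas 3 and 5 and Markov's inequality, a fixed $x$ is exceptional with probability at most $C|\mathcal A|\delta_J$. So, with probability at least $1-\eta/3$, the exceptional set has $\rho_X$-measure at most $n^{-2}$. Let $X'$ be its complement.

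For $x=\varphi_a(q)\in X'$, inequality (10) gives $\|G_a(q)\|_{w^i}\le Cs^{1/2}$ in all but $t/10$ rounds. By Lemma 2 and (15), for $x,x'\in X'$,
$$\big|\|x-x'\|_{w^i}-|x-x'|\big|\le\varepsilon|x-x'|\quad\text{in at least }4t/5\text{ rounds}. \tag{16}$$
This proves (i).

(ii) Put $h=(N/n)^{1/(d+2)}$, and let $x\sim\rho_X$ be a test point. With probability at least $1-2/n$, both $x$ and all the new inputs lie in $X'$. In that case, the points averaged by $\hat f(x)$ lie within $2h$ of $x$ and include all $\nu$ inputs within $2h/3$ of $x$. Conditionally on the inputs, the mean squared error at $x$ is then at most $4h^2+2/(1+\nu)$. On the remaining event it is at most $4$.

Given $x$, the count $\nu$ is binomial with success probability at least $ch^d/N$, by Lemma 1. Hence $\mathbb E(1+\nu)^{-1}\le CN/(nh^d)$. The risk is at most $C\{h^2+N/(nh^d)+1/n\}$, which proves (ii). ∎

**Remark 2.** The selected variables tolerate measurement error. For any $\zeta\in\mathbb R^p$, fewer than $t/4$ rounds have $\|\zeta\|_{w^i}>2\|\zeta\|_{\bar w}$. Together with (16), this gives
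$$\big|D(x-x'+\zeta)-|x-x'|\big|\le\varepsilon|x-x'|+2\|\zeta\|_{\bar w}\qquad(x,x'\in X').$$
For fixed $\zeta$, Lemma 5 gives $\mathbb E\|\zeta\|_{\bar w}^2\le8|\zeta|^2$, with no factor depending on $p$ or $N$.

## 5. Examples

We now prove Theorem 2. In both examples, one tangent direction is spread evenly over many variables. Each variable can then be distorted strongly on a small region at little cost in curvature.

### 5.1. Constructing the manifolds

**Lemma 6.** *There is $\gamma=\gamma(d)>0$ with the following property. Let $N\ge N_0$, $P\ge16$ and $1\le L\le P$. Let $u_1,\dots,u_L$ be smooth functions on $\mathbb R^d$ that equal $q_1$ outside the unit ball and satisfy*
$$\frac1L\sum_{i=1}^L|\nabla^2u_i(q)|^2\le\gamma^2\qquad\text{for all }q. \tag{17}$$
*Then there are a connected $X\in\mathcal M(d,p,N)$, disjoint blocks $I_1,\dots,I_K$ of $L$ coordinates with $K\ge cN$, and embeddings $F_a:\{|q|<2\}\to X$ for $a\le K$, such that:*

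1. *the singular values of $DF_a$ lie in $[1/2,2]$;*
2. *the coordinates of $F_a(q)$ in $I_a$ are $L^{-1/2}u_i(q)$, up to additive constants;*
3. *the other coordinates of $F_a(q)$ do not depend on $q_1$;*
4. *some linear $1$-Lipschitz function $f$ satisfies $|f|\le1$ on $X$ and $\partial_1(f\circ F_a)\ge c/N$ for every $a$.*

*Proof.* Let $K=\lfloor cN\rfloor\ge2$. Consider the closed polygon in $\mathbb R^K$ that starts at $0$ and takes the steps $e_1,\dots,e_K,-e_1,\dots,-e_K$. Adjacent edges are orthogonal, and other pairs of edges are at distance at least $1$. Round each corner, within distance $1/8$, by one fixed smooth planar profile. Any two points of the resulting curve at distance less than $1/2$ lie on a copy of one fixed planar arc. By (4), the reach of the curve is bounded below independently of $K$.

Take the product of this curve with a fixed smooth convex closed hypersurface in $\mathbb R^d$ that contains a flat disc. The product has dimension $d$, and its reach is bounded below by (4). After dilation by a constant, we obtain a connected manifold $X_0$ with reach at least $8$ and volume at most $CK$. It has points $z_1,\dots,z_K$ whose ambient balls of radius $4$ are disjoint and meet $X_0$ in flat discs. The $a$th disc has orthonormal coordinates $q$, centered at $z_a$, with $q_1$ in the direction $e_a$.

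Embed $\mathbb R^{K+d}$ isometrically in $\mathbb R^p$ by sending $e_a$ to $L^{-1/2}\sum_{i\le L}e_{a,i}$, where the $e_{a,i}$ are the coordinate vectors of the block $I_a$. This is possible because $KL+d\le p$. Extend $q$ to the $a$th ball by orthogonal projection onto its disc. Choose a smooth function $\theta$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and put
$$\Phi(x)=x+\sum_{a\le K}\theta(|x-z_a|)\,L^{-1/2}\sum_{i\le L}\big(u_i(q)-q_1\big)e_{a,i}.$$
The terms indexed by $a$ have disjoint supports. Integrating (17) from outside the unit ball shows that $\Phi-\mathrm{id}$ and its first two derivatives have norm at most $C\gamma$. For small $\gamma$, the map $\Phi$ is a diffeomorphism. Set $X=\Phi(X_0)$.

For $x,y\in X_0$, Taylor's formula and (4) bound the distance from $\Phi(y)-\Phi(x)$ to $T_{\Phi(x)}X$ by
$$(1/8+C\gamma)|y-x|^2\le|\Phi(y)-\Phi(x)|^2/2 .$$
So $X$ has reach at least $1$. Its volume is at most $CK$, which is at most $N$ when the constant in $K$ is small. The restrictions of $\Phi$ to the discs give the maps $F_a$ and properties 1–3.

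Finally, let $f_0(x)=L^{-1/2}\sum_{a,i}x_{a,i}$. Its gradient has norm $\sqrt K$, and $|f_0|\le CK$ on $X$. Also $\partial_1(f_0\circ F_a)=L^{-1}\sum_i\partial_1u_i\ge1/2$. Take $f=f_0/(CN)$. ∎

Fix a smooth function $\chi$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$. For $z\in\mathbb R^d$ and $\sigma>0$ put
$$\phi_{z,\sigma}(q)=\chi\big((q-z)/\sigma\big)\,(q_1-z_1).$$
Its Hessian has norm at most $C/\sigma$ and vanishes outside the shell $\sigma/2<|q-z|<\sigma$.

### 5.2. Example 1: reweighting and sparse loadings

**Proof of Theorem 2(i).** Let $L=\lfloor P\rfloor$ and $\sigma=cL^{-1/d}$. Choose $L$ disjoint balls $B(z^i,\sigma)$ in the unit ball, and set
$$u_i=q_1+\alpha\,\phi_{z^i,\sigma},\qquad\alpha=c\gamma\sigma\sqrt L .$$
At each point at most one Hessian is nonzero, so (17) holds. Note that $\alpha\ge cP^{1/2-1/d}$. Let $X$ be given by Lemma 6.

Fix a block $I_a$. The tangent vector $\partial_1F_a$ takes the value
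$$\xi_0=L^{-1/2}\sum_ie_{a,i}$$
outside the unit ball, and the value
$$\xi_i=\xi_0+\alpha L^{-1/2}e_{a,i}$$
at $z^i$. We have $|\xi_0|=1$ and $|\xi_i|\le2$. The distortion bounds pass from secants to tangent vectors. Therefore $\|\xi_0\|\ge1$ and
$$L^{-1/2}\|e_{a,i}\|=\|\xi_i-\xi_0\|/\alpha\le3\Delta/\alpha .$$
Let $m_a=|S\cap I_a|$. The seminorm vanishes on coordinate vectors outside $S$, so the triangle inequality gives
$$1\le\|\xi_0\|\le3\Delta m_a/\alpha .$$
For a seminorm $\|\cdot\|_w$, the squares add instead, and
$$1\le\|\xi_0\|_w^2\le9\Delta^2m_a/\alpha^2 .$$
Summing over the $K\ge cN$ blocks proves both bounds. ∎

On this manifold, $\sum_j\sup_uu_j^2\ge K\alpha^2/4\ge cNP^{1-2/d}$, where $u$ ranges over the unit secants. This is the value of the variation constant mentioned in Section 1.

### 5.3. Example 2: nonlinear prediction

**Proof of Theorem 2(ii).** Put $\sigma_0=1$, and for $l\ge1$ put
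$$\sigma_l=c_1\sigma_{l-1}^3,\qquad n_l=\lceil C_1(\gamma\sigma_l)^{-2}\rceil ,$$
where $C_1$ is large and $c_1$ is then chosen small. Since $d\ge3$, a ball of radius $\sigma_{l-1}/2$ contains at least
$$c(\sigma_{l-1}/\sigma_l)^d\ge c(\sigma_{l-1}/\sigma_l)^3=(c/c_1)\,\sigma_l^{-2}\ge n_l$$
disjoint balls of radius $\sigma_l$.

Let $m\ge0$ be the largest integer with $\sigma_m^{-(d+2)}\le Q$. Since $\log(1/\sigma_l)\le C3^l$, we have $m+1\ge c\log\log Q$.

Build a tree of balls of depth $m$ whose root is the unit ball. Each ball of level $l-1$ has $n_l$ disjoint children of radius $\sigma_l$, all inside its concentric half ball. A node of level $l$ is labeled by a word $v=(v_1,\dots,v_l)$ with $v_k\le n_k$. Write $z^v$ for its center.

Index the functions by the words $i=(i_1,\dots,i_m)$. By comparison of volumes, their number is
$$L=n_1\cdots n_m\le\sigma_m^{-d}\le Q\le P .$$
Say that a node $v$ of level $l\ge1$ *captures* $i$ if $v_l=i_l$ and $v_k\ne i_k$ for all $k<l$. Define
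$$u_i=q_1-\sum_{v\text{ captures }i}\phi_{z^v,\sigma_{l(v)}},$$
where $l(v)$ is the level of $v$. No node that captures $i$ descends from another such node, so their balls are disjoint. Thus $u_i$ is constant on the half ball of every node that captures $i$.

The shells of distinct nodes are disjoint, and a node of level $l$ captures at most $L/n_l$ indices. On the shell of such a node, the left side of (17) is at most $C/(n_l\sigma_l^2)\le\gamma^2$. Off the shells it is zero. Lemma 6 therefore provides $X$ and $f$.

Suppose $|S|<K(m+1)$, which holds whenever $|S|\le cN\log\log Q$. Some block $I_a$ then contains at most $m$ selected variables. List their indices as $i^1,\dots,i^m$, adding arbitrary indices if necessary. Consider the leaf
$$v=(i^1_1,\,i^2_2,\,\dots,\,i^m_m).$$
It agrees with $i^l$ in position $l$. So each $i^l$ is captured by $v$ or by an ancestor of $v$. All the selected coordinates in $I_a$ are therefore constant on $B(z^v,\sigma_m/2)$. By property 3 of Lemma 6, the whole vector $F_a(q)_S$ is independent of $q_1$ on this ball. In particular, $x\mapsto x_S$ is not injective.

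Take a cube of side $c\sigma_m$ inside the ball, with sides parallel to the axes. In the coordinates $q$, the measure $\mu$ has density at least $c/N$ there. Along each segment in the direction $q_1$, the function $g(x_S)$ is constant, while $f$ has slope at least $c/N$. The first integral in (3) is thus at least $c\sigma_m^{d+2}/N^3\ge c/(N^3Q)$.

For the second integral, put $\xi=\partial_1F_a$. On the cube, $\xi_S=0$ and $|\xi|\le2$. Hence
$$2\,|\Pi_x\vec f-\nabla_Xf|\ge|\langle\vec f-\nabla_Xf,\xi\rangle|=\partial_1(f\circ F_a)\ge c/N .$$
The integral is at least $c\sigma_m^d/N^3\ge c/(N^3Q)$. ∎

## 6. Discussion

A manifold assumption alone guarantees that few of the original variables suffice. If the reduction must be linear and must preserve distances, the worst-case number grows as a power of $p$. Theorem 2(i) shows that no other norm on the selected variables avoids this cost. A median avoids it, and for prediction the number of variables need not depend on $p$ at all.

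These are worst-case results, and their constants may grow exponentially with $d$. Particular data can require far fewer variables. In Algorithm 1, for instance, the leading factor $N$ enters only through $\dim E$. Any subspace satisfying (5) may be used, and its dimension then replaces that factor.

Several questions remain open. We have not given sample-based versions of Theorem 1(a) and (b). We do not know whether the term $N\log N$ in Theorem 3 is necessary for an algorithm that sees only samples. Dimensions $d\le2$ are not treated: there the integral in (12) behaves differently, and Example 2 does not apply. Finally, the examples are smooth, but only their curvature is bounded uniformly. Uniform bounds on higher derivatives should lower the exponents, and it would be useful to determine by how much.

## References

1. B. Adcock, J. M. Cardenas and N. Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886.
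2. S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* 8 (2012).
3. R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.* 9 (2009).
4. J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).
5. J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3 (2019).
6. J. Bourgain, S. Dirksen and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geom. Funct. Anal.* 25 (2015).
7. M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12 (2016). Numbering as in arXiv:1107.0088.
8. M. Dolbeault, D. Krieg and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63 (2023).
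9. A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.* 39 (2015).
10. M. Eigel, R. Schneider and P. Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639.
11. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959).
12. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.
13. P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.* 5 (1996).
14. L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.* 36 (1972).
15. M. A. Iwen, B. Schmidt and A. Tavakoli. On fast Johnson–Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary. arXiv:2110.04193.
16. S. Koelle, H. Zhang, M. Meilă and Y.-C. Chen. Manifold coordinates with physical meaning. *J. Mach. Learn. Res.* 23 (2022).
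17. Y. Lin and H. H. Zhang. Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* 34 (2006).
18. G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19 (2019).
19. S. Mukherjee, Q. Wu and D.-X. Zhou. Learning gradients on manifolds. *Bernoulli* 16 (2010).
20. P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008).
21. S. E. Otto and C. W. Rowley. Inadequacy of linear methods for minimal sensor placement and feature selection in nonlinear systems; a new approach using secants. arXiv:2101.11162.
22. P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci.* 37 (1988).
23. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10 (1982).
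24. R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B* 58 (1996).
25. G.-B. Ye and X. Xie. Learning sparse gradients for variable selection and dimension reduction. arXiv:1006.5060.
26. H. Zou, T. Hastie and R. Tibshirani. Sparse principal component analysis. *J. Comput. Graph. Statist.* 15 (2006).
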